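# Fast and Optimal Rates for Next-Token Prediction under Local Mixing and Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a next-token predictor is trained on $n$ tokens from an order-$k$ Markov chain. If the chain mixes, the out-of-sample error is known to decay as $1/n$, up to logarithms. Under local conditions, which only limit the effect of changing the last token of a context, Yüksel and Flammarion (2025a) obtained the rate $1/\sqrt n$ and asked whether the fast rate is possible. We show that it is, and we find the optimal dependence on the parameters. If changing one token alters $\eta$ tokens on average, empirical risk minimization over a class with entropy $H$ and logits bounded by $B$ has error $\mathcal O(Bk^2\eta H/n)$. A mixture of models attains $\mathcal O(k^2\eta H/n)$. The first rate is optimal among estimators that select a model from the class, and the second among all order-$k$ predictors. The same statements hold with $k^2\eta$ replaced by the global or the local mixing time.

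## 1 INTRODUCTION

A language model with context length $k$ is fitted to sequences modeled as

$$x_t\sim p^\star(\cdot\mid x_{t-k},\dots,x_{t-1}).$$

A training set of $N$ sequences of length $T$ contains $n=NT$ dependent tokens. The statistical question is how much this dependence slows down learning.

Yüksel and Flammarion (2025a) give three bounds on the out-of-sample Kullback–Leibler error of empirical risk minimization (ERM). Their Theorem 4.2 has a fast rate and depends on the mixing time $\tau_{\rm mix}$. Their Theorems 4.4 and 4.6 replace it by a local mixing time $\tilde\tau_{\rm mix}$ or a coupling constant $\eta$, at the price of a slow rate. They leave fast versions of these two theorems as an open question.

We make three contributions.

(i) We prove fast rates for ERM under both local conditions. The key step is that, for a chain of order $k$, each local condition forces global mixing.

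(ii) We give a mixture estimator that removes the factor $(B+\ln d)\ln(en)$ from their mixing bound, where $d$ is the dictionary size. It does not need to know any dependence parameter.

(iii) We prove lower bounds that match these rates up to absolute constants. In particular, the price of the coupling condition is $k^2\eta$, although the slow rate involves only $k\eta$.

The table compares the bounds at a fixed confidence level.

| Parameter | Yüksel and Flammarion (2025a) | ERM (Theorem 4.1) | Mixture (Theorem 4.2) |
|---|---|---|---|
| $\tau=\tau_{\rm mix}$ | $(B+\ln d)\,\tau H\ln(en)/n$ | $B\tau H/n$ | $\tau H/n$ |
| $\tilde\tau=\tilde\tau_{\rm mix}(1/T)$ | $(B+\ln d)\,\tilde\tau\sqrt{H/n}$ | $B\tilde\tau H/n$ | $\tilde\tau H/n$ |
| $\eta=\eta(T)$ | $(B+\ln d)\,k\eta\sqrt{H/n}$ | $Bk^2\eta H/n$ | $k^2\eta H/n$ |

## 2 RELATED WORKS

**Generalization of next-token predictors.** We work in the setting of Yüksel and Flammarion (2025a). Their later paper (2025b) treats more general autoregressive processes, which we do not cover. Zekri et al. (2024) and Kavian et al. (2026) prove bounds of order $1/\sqrt n$ under mixing conditions, without realizability. Hao et al. (2018) and Han et al. (2021) study minimax rates for unstructured transition matrices.

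**Learning from independent trajectories.** Treating each trajectory as one observation avoids mixing assumptions. Foster et al. (2024) do this in Hellinger distance. For a finite class, Xu et al. (2026) obtain a Kullback–Leibler estimation error of order $B\ln|\Theta|/N$ per token. They, and Chen et al. (2025), also show that the lack of decay in $T$ is unavoidable in general for estimators that select a model from the class. Our bounds identify how much decay in $T$ each dependence condition restores.

**Aggregation under logarithmic loss.** For independent data, progressive mixtures attain the rate $\ln|\Theta|/n$ without bounded likelihood ratios (Yang, 2000; Catoni, 2004). Compton et al. (2026) show that the optimal deviation rate is $\ln|\Theta|\ln(1/\delta)/n$. The usual reductions for mixing data use blocks or delays (Abélès et al., 2025), tuned to the mixing time and a logarithmic factor longer than it. Our mixture averages tempered posteriors (Zhang, 2006) and needs neither the tuning nor the extra factor.

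## 3 PRELIMINARIES

We write $a\lesssim b$ or $a=\mathcal O(b)$ when $a\le Cb$ for an absolute constant $C$. Throughout, $d,T\ge2$ and $n=NT$.

### 3.1 Data generation process

Let $\mathcal D$ be a dictionary of $d$ tokens. Each $\theta\in\Theta$ defines logits $f_\theta:\mathcal D^k\to\mathbb R^d$ and a model $p_\theta(\cdot\mid\vec x)=\operatorname{softmax}(f_\theta(\vec x))$. We observe $N$ independent trajectories. Each consists of an initial context, drawn from a common law, followed by $T$ tokens generated by $p^\star$. The data are *stationary* if the initial law is invariant.

**Assumption 3.1.** *There is $\theta^\star\in\Theta$ with $p^\star=p_{\theta^\star}$.*

**Assumption 3.2.** *There is $B\ge1$ with $\|f_\theta(\vec x)\|_\infty\le B$ for all $\theta$ and $\vec x$.*

**Metric entropy.** Fix a finite set $\mathcal N\subseteq\Theta$ such that every $\theta\in\Theta$ has a neighbor $\theta'\in\mathcal N$ with $\max_{\vec x}\|f_\theta(\vec x)-f_{\theta'}(\vec x)\|_\infty\le1/n$. Neighbors satisfy

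$$\left|\ln\frac{p_\theta(x\mid\vec x)}{p_{\theta'}(x\mid\vec x)}\right|\le\frac2n\qquad\text{for all }x,\vec x.\tag{1}$$

Let $H$ be any integer with $H\ge1+\ln|\mathcal N|$. Yüksel and Flammarion (2025a) assume that the logits are $L$-Lipschitz in $\theta$ and that the $\epsilon$-entropy of $\Theta$ is at most $\mathcal C(\Theta)\ln(e/\epsilon)$. In that case one can take $H\le3\,\mathcal C(\Theta)\ln(eLn)$.

### 3.2 Empirical risk minimization

The ERM $\hat\theta$ minimizes the cross-entropy of the $n$ training tokens. We use only that its training loss is at most that of $\theta^\star$.

An *order-$k$ predictor* is any map $q$ from contexts to distributions on $\mathcal D$. Its out-of-sample error is

$$\mathcal L(q):=\frac1T\sum_{t=1}^T\mathbb E\,\mathcal D_{\rm KL}\big(p^\star(\cdot\mid\vec x_t)\,\|\,q(\cdot\mid\vec x_t)\big),$$

where $\vec x_t$ is the context of the $t$-th token of a fresh trajectory. We set $\mathcal L(\theta):=\mathcal L(p_\theta)$. An estimator is *proper* if it returns an element of $\Theta$.

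### 3.3 Mixing time

Let $P$ be the transition matrix induced by $p^\star$ on contexts. Let $\mathcal X$ be the set of pairs of contexts that agree except possibly in their last token. The next two definitions are those of Yüksel and Flammarion (2025a).

**Definition 3.3.** *Let $\bar d(t)$ be the maximum of $\|P^t(\vec x,\cdot)-P^t(\vec y,\cdot)\|_{\rm TV}$ over all pairs of contexts, and let $\tilde d(t)$ be its maximum over $\mathcal X$. The global and local mixing times are*

$$\tau_{\rm mix}:=\min\{t:\bar d(t)\le e^{-1}\},\qquad\tilde\tau_{\rm mix}(\epsilon):=\min\{t:\tilde d(t)\le\epsilon\}.$$

**Definition 3.4.** *The coupling constant $\eta(T)$ is the least number with the following property. For each $(\vec x,\vec y)\in\mathcal X$, the next $T$ tokens generated from $\vec x$ and from $\vec y$ can be coupled so that the two sequences, contexts included, differ in at most $\eta(T)$ positions in expectation.*

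Our upper bounds depend on

$$\kappa:=\min\left\{T,\ \tau_{\rm mix},\ \tilde\tau_{\rm mix}(1/T),\ k^2\eta(T)\right\}.$$

## 4 OPTIMAL RATES FOR NEXT-TOKEN PREDICTION

**Empirical risk minimization.** The first result gives the fast rate under all three conditions at once. It holds for every initial law and every trajectory length.

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold. For any $0<\delta<1$, with probability at least $1-\delta$,*

$$\mathcal L(\hat\theta)=\mathcal O\left(B\kappa\,\frac{H+\ln(1/\delta)}{NT}\right).$$

**Removing the logit bound.** Order the training data trajectory by trajectory, and write $Z_i$ for the context of the $i$-th token $Y_i$. Define tempered posteriors on $\mathcal N$ and the corresponding predictors by

$$\rho_i(\theta)\propto\prod_{j\le i}\sqrt{p_\theta(Y_j\mid Z_j)},\qquad q_i:=\sum_{\theta\in\mathcal N}\rho_i(\theta)\,p_\theta .$$

With $S:=\lfloor n/(4H)\rfloor$ and $i_l:=2S(H+l)$, the mixture estimator is $\hat q:=\frac1H\sum_{l=0}^{H-1}q_{i_l}$.

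**Theorem 4.2.** *Let Assumption 3.1 hold. Suppose that the data are stationary and that $NT\ge66\,\kappa H\ln(eH)$. Then*

$$\mathbb E\,\mathcal L(\hat q)=\mathcal O\left(\frac{\kappa H}{NT}\right).$$

*Moreover, for $e^{-H}\le\delta\le e^{-1}$, we have $\mathcal L(\hat q)=\mathcal O\big(\kappa H\ln(1/\delta)/(NT)\big)$ with probability at least $1-\delta$.*

The logit bound and the dictionary size enter only through $H$. Smaller values of $\delta$ can be reached by enlarging $H$.

**Local conditions imply mixing.** Both theorems rest on the following comparison.

**Theorem 4.3.** *Every Markov chain of order $k$ satisfies*

$$\bar d(t)\le2k\,\tilde d(t)\quad(t\ge0),\qquad\bar d(t)\le\frac{2k^2\eta(T)}{t+1}\quad(0\le t\le T).$$

*Consequently, $\min\{T,\tau_{\rm mix}\}\le2e\kappa$.*

**Lower bounds.** The next theorem shows that nothing is lost by passing through the mixing time.

**Theorem 4.4.** *Let $J\ge1$ be an integer, and consider either of the following settings.*

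*(a) $k\ge60$, $\eta\ge6000$, $K:=\min\{T,k^2\eta\}$ and $B\ge4\ln(k\eta n)$.*

*(b) $\tau\ge2k$ is an integer, $K:=\min\{T,\tau\}$ and $B\ge2\ln(400n)$.*

*Suppose $n\ge KJ$. There are a dictionary and a class of $2^J$ models satisfying Assumption 3.2 with the following properties. In setting (a), every model has $\eta(T)\le\eta$. In setting (b), every model has $\bar d(\tau)=0$, so both mixing times are at most $\tau$. For stationary data,*

$$\inf_{\tilde\theta}\max_{\theta^\star\in\Theta}\mathbb E\,\mathcal L(\tilde\theta)\gtrsim\frac{BKJ}{NT},\qquad\inf_{\tilde q}\max_{\theta^\star\in\Theta}\mathbb E\,\mathcal L(\tilde q)\gtrsim\frac{KJ}{NT}.$$

*The first infimum is over proper estimators. The second is over all estimators that return an order-$k$ predictor.*

For these classes, $\kappa\le K$ and we may take $H=J+1$. Thus Theorem 4.1, integrated over $\delta$, and Theorem 4.2 are tight in expectation up to absolute constants. This holds for any number of trajectories, including $N=1$.

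## 5 DISCUSSION

**Comparison with related work.** Fix the confidence level. Under the coupling condition, the bound of Yüksel and Flammarion (2025a) needs about $k^2\eta^2(B+\ln d)^2H/\varepsilon^2$ tokens to certify error $\varepsilon$. Theorem 4.1 needs $k^2\eta BH/\varepsilon$. Under global mixing, Theorem 4.1 removes their terms $\ln d$ and $\ln(en)$, makes $\ln(1/\delta)$ additive, and drops stationarity and the condition $T\gg\tau_{\rm mix}\ln(eT)$. Up to constants, the sample size condition of Theorem 4.2 holds whenever their mixing bound is below the trivial value $2B+\ln d$.

**What the local conditions exclude.** The local conditions were proposed as ways to learn without mixing. By Theorem 4.3, $\tau_{\rm mix}\le\tilde\tau_{\rm mix}(1/T)$ once $T\ge2ek$, and $\tau_{\rm mix}\le2ek^2\eta(T)$ once $T>2ek^2\eta(T)$. For chains of finite order and long trajectories, they are therefore sufficient conditions for mixing. The factor $k^2\eta$ is sharp, since a smaller one would improve Theorem 4.1 beyond Theorem 4.4(a).

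**Limitations.** We assume realizability and do not address computation. The lower bounds concern worst-case classes with growing dictionaries and at least logarithmic $B$. They match the dependence on $H$, but do not show that the logarithm in $H\lesssim\mathcal C(\Theta)\ln(eLn)$ is necessary.

## 6 SKETCH OF PROOFS

**From local to global.** The local conditions concern only the last position, so two contexts cannot be joined by a path of pairs in $\mathcal X$, as path coupling would require (Bubley and Dyer, 1997). We interpolate in time instead. Forcing the next token costs one local perturbation relative to sampling it, and $k$ forced tokens produce any context.

**Upper bounds.** The likelihood ratio of a wrong model decays at a rate given by its squared Hellinger error divided by the mixing time. A union bound then handles ERM, and conversion to Kullback–Leibler error costs the factor $B$. For the mixture, this conversion is costly only on tokens whose probability is badly underestimated. If such tokens matter out of sample, one is likely to occur in the next stretch of training data. It then lowers the logarithm of the posterior's normalizing constant, whose total expected decrease is at most $H$.

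**Lower bound under coupling.** We store a position on a tree of depth about $k$ in the context, in such a way that one token can move it only a bounded distance. The position performs a random walk with about one move every $\eta$ steps, and is written out about once every $k$ steps. Nearby positions meet after about $k\eta$ steps on average, which costs only about $\eta$ differing tokens. A deep excursion, however, lasts about $k^2\eta$ steps. During an excursion into branch $j$, an unknown bit $\theta_j$ enters parity checks on $k+1$ consecutive tokens. A context of $k$ tokens reveals nothing about this bit, so a predictor that never saw such an excursion in training errs throughout it.

## 7 CONCLUSION

Next-token prediction has fast out-of-sample rates under global mixing, local mixing and coupling. In the worst case, the number of tokens is effectively divided by $\tau_{\rm mix}$, $\tilde\tau_{\rm mix}(1/T)$ or $k^2\eta(T)$, each capped at $T$. Proper estimators pay a further factor $B$, which mixtures avoid.

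## References

B. Abélès, E. Clerico, and G. Neu. Generalization bounds for mixing processes via delayed online-to-PAC conversions. *ALT*, 2025.

L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 1998.

R. Bubley and M. Dyer. Path coupling: a technique for proving rapid mixing in Markov chains. *FOCS*, 1997.

O. Catoni. *Statistical Learning Theory and Stochastic Optimization*. Springer, 2004.

F. Chen, A. Huang, N. Golowich, S. Malladi, A. Block, J. T. Ash, A. Krishnamurthy, and D. J. Foster. The coverage principle: how pre-training enables post-training. arXiv:2510.15020, 2025.

S. Compton, G. Lugosi, J. Mourtada, J. Qian, and N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.

D. J. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.

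A. M. Garsia. *Martingale Inequalities*. Benjamin, 1973.

Y. Han, S. Jana, and Y. Wu. Optimal prediction of Markov chains with and without spectral gap. *NeurIPS*, 2021.

Y. Hao, A. Orlitsky, and V. Pichapati. On learning Markov chains. *NeurIPS*, 2018.

M. Kavian, A. Zaidi, and M. Sefidgaran. Information-theoretic analysis of next-token prediction under Markovian data. arXiv:2609.34731, 2026.

D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*. AMS, 2017.

H. Moulin. On strategy-proofness and single peakedness. *Public Choice*, 1980.

P.-M. Samson. Concentration of measure inequalities for Markov chains and Φ-mixing processes. *Annals of Probability*, 2000.

Y. Xu, Y. Yuan, and R. Zhan. Autoregressive learning in joint KL: sharp oracle bounds and lower bounds. arXiv:2605.12316, 2026.

Y. Yang. Mixing strategies for density estimation. *Annals of Statistics*, 2000.

O. K. Yüksel and N. Flammarion. On the sample complexity of next-token prediction. *AISTATS*, 2025a.

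O. K. Yüksel and N. Flammarion. Generalization bounds for autoregressive processes and in-context learning. 2025b.

O. Zekri, A. Odonnat, A. Benechehab, L. Bleistein, N. Boullé, and I. Redko. Large language models as Markov chains. arXiv:2410.02724, 2024.

T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics*, 2006.

I. Ziemann and S. Tu. Learning with little mixing. *NeurIPS*, 2022.

## ORGANIZATION OF THE APPENDIX

- Appendix A collects the tools for the upper bounds.
- Appendices B and C prove Theorems 4.1 and 4.2 with $r:=\min\{T,\tau_{\rm mix}\}$ in place of $\kappa$.
- Appendix D independently proves Theorem 4.3, which gives $r\le2e\kappa$.
- Appendix E proves Theorem 4.4.

## A PRELIMINARY TOOLS

We use two standard facts. Ville's inequality states that a nonnegative supermartingale satisfies $\mathbb P(\max_iX_i\ge c)\le\mathbb EX_0/c$. For probability vectors $\mu,\nu$, we have $\|(\mu-\nu)P^t\|_{\rm TV}\le\bar d(t)\|\mu-\nu\|_{\rm TV}$, and hence $\bar d(t)\le e^{-\lfloor t/\tau_{\rm mix}\rfloor}$ (Levin and Peres, 2017, Chapter 4).

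### A.1 Kullback–Leibler and Hellinger divergences

Let $h(p,q):=1-\sum_x\sqrt{p(x)q(x)}$. This lies in $[0,1]$ and is convex in $q$. The following comparison is of a classical type (Birgé and Massart, 1998).

**Lemma A.1.** *Let $p,q$ be positive distributions and $\ell=\ln(p/q)$. Then*

$$p(\ell>2)\le6h(p,q),\qquad\mathcal D_{\rm KL}(p\|q)\le13h(p,q)+\mathbb E_p[\ell\,\mathbb 1(\ell>2)].$$

*Proof.* With $u=e^{-\ell/2}$, we have $2h=\mathbb E_p(1-u)^2$. This gives the first bound, because $2/(1-e^{-1})^2\le6$.

Next, $\mathcal D_{\rm KL}(p\|q)=\mathbb E_p[\ell+e^{-\ell}-1]$. If $\ell>2$, the integrand is at most $\ell$. If $\ell\le2$, it equals

$$(u-1)^2+2(u-1-\ln u)\le(1+2/u)(u-1)^2\le(1+2e)(u-1)^2 .$$

Since $2(1+2e)\le13$, the second bound follows. □

### A.2 Dependence along the sample

Let $W_i=(Z_i,Y_i)$ and $\mathcal F_i=\sigma(W_1,\dots,W_i)$. For $0\le i<j\le n$,

$$\|\operatorname{Law}(W_j\mid\mathcal F_i)-\operatorname{Law}(W_j)\|_{\rm TV}\le\phi_{j-i},\qquad\phi_t:=e^{-\lfloor(t-1)/r\rfloor}.\tag{2}$$

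Indeed, the left side vanishes unless $i\ge1$ and $i,j$ belong to the same trajectory. In that case $j-i<T$ and $Z_{i+1}$ is $\mathcal F_i$-measurable, so the left side is at most $\bar d(j-i-1)\le\phi_{j-i}$. Note that $\sum_{t\ge1}\phi_t\le2r$.

The next lower-tail bound is similar to those of Samson (2000), which Ziemann and Tu (2022) use for regression. We give a direct proof.

**Lemma A.2.** *Let $g:\mathcal D^k\to[0,1]$ and $\Sigma=\sum_{j\le i}g(Z_j)$. Then $\mathbb Ee^{-\Sigma}\le\exp\left(\frac1{16}-\frac{\mathbb E\Sigma}{96r}\right)$.*

*Proof.* Cut $\{1,\dots,i\}$ greedily into consecutive intervals whose expected sums lie in $[4r,4r+1)$, leaving a remainder with expected sum below $4r$. There are at least $\mathbb E\Sigma/(6r)-1$ intervals.

Let $\Sigma'$ be the sum over one interval, and let $\mathbb E'$ condition on the data before it. By (2), $\mu:=\mathbb E'\Sigma'\ge2r$. Also by (2), for each $j$ in the interval, the later terms of the interval have total expectation at most $6r+1$ given $\mathcal F_j$. Hence

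$$\mathbb E'\Sigma'^2\le\mu\,(1+2(6r+1))\le16r\mu .$$

With $\lambda=1/(16r)$, the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives

$$\mathbb E'e^{-\Sigma'}\le\mathbb E'e^{-\lambda\Sigma'}\le1-\lambda\mu/2\le e^{-1/16}.$$

Conditioning successively on the intervals proves the claim. □

### A.3 Likelihood ratios

Define

$$L_j(\theta):=\frac{p_\theta(Y_j\mid Z_j)}{p^\star(Y_j\mid Z_j)},\qquad\Lambda_i(\theta):=\prod_{j\le i}L_j(\theta),\qquad h_\theta(z):=h\big(p^\star(\cdot\mid z),p_\theta(\cdot\mid z)\big),$$

and let $\bar h_\theta:=\frac1n\sum_{j\le n}\mathbb Eh_\theta(Z_j)$. For $0<c\le1$, the sequence $\Lambda_i(\theta)^c$ is a supermartingale. The next lemma combines Lemma A.2 with the usual square-root likelihood argument (Zhang, 2006).

**Lemma A.3.** *For every $\theta$ and $i$,*

$$\mathbb E\Lambda_i(\theta)^{1/4}\le2\exp\Big(-\frac1{200r}\sum_{j\le i}\mathbb Eh_\theta(Z_j)\Big).$$

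*Proof.* Let $\Sigma=\sum_{j\le i}h_\theta(Z_j)$. Since $\mathbb E[\sqrt{L_j}\mid\mathcal F_{j-1},Z_j]=1-h_\theta(Z_j)\le e^{-h_\theta(Z_j)}$, we have $\mathbb E[\sqrt{\Lambda_i}\,e^\Sigma]\le1$. Cauchy–Schwarz gives $\mathbb E\Lambda_i^{1/4}\le(\mathbb Ee^{-\Sigma})^{1/2}$. Apply Lemma A.2. □

## B PROOF OF Theorem 4.1

By Lemma A.3 and Markov's inequality,

$$\mathbb P\big(\Lambda_n(\theta)\ge e^{-2}\big)\le2e^{1/2}\exp\big(-n\bar h_\theta/(200r)\big).$$

Since $|\mathcal N|\le e^{H-1}$, with probability at least $1-\delta$ every $\theta\in\mathcal N$ with $\Lambda_n(\theta)\ge e^{-2}$ satisfies

$$\bar h_\theta\le200r\,\frac{H+1+\ln(1/\delta)}n.\tag{3}$$

The ERM has $\Lambda_n(\hat\theta)\ge1$. By (1), its neighbor $\theta'\in\mathcal N$ has $\Lambda_n(\theta')\ge e^{-2}$, so (3) applies to $\theta'$.

Assumption 3.2 gives $\ln(p^\star/p_{\theta'})\le4B$. Lemma A.1 then yields $\mathcal L(\theta')\le(13+24B)\bar h_{\theta'}$. Finally, $\mathcal L(\hat\theta)\le\mathcal L(\theta')+2/n$ by (1). □

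## C PROOF OF Theorem 4.2

Like Compton et al. (2026), we control the Hellinger error and the large likelihood ratios separately.

By stationarity, all $W_j$ have the same law $\Pi$. Let $s:=\lfloor S/r\rfloor=\lfloor n/(4Hr)\rfloor$. Since $r\le2e\kappa$, we have $n\ge12rH\ln(eH)$. Thus $s\ge2+3\ln H$, and

$$1/s\le8rH/n,\qquad He^{-s}\le e^{-s/2}\le1/s.\tag{4}$$

Define

$$V_i:=\sum_{\theta\in\mathcal N}\sqrt{\Lambda_i(\theta)},\qquad U_i:=1+\ln V_i,\qquad g_i:=\sum_{\theta\in\mathcal N}\rho_i(\theta)\bar h_\theta,$$

so that $\rho_i=\sqrt{\Lambda_i}/V_i$. The neighbor $\theta^\circ\in\mathcal N$ of $\theta^\star$ has $\Lambda_i(\theta^\circ)\ge e^{-2}$ by (1). Hence $V_i\ge e^{-1}$, $\rho_i(\theta^\circ)\ge e^{-U_i}$, and

$$\ln(p^\star/q_i)\le U_i+2.\tag{5}$$

The sequence $V_i$ is a supermartingale. By Jensen's inequality, $U_i$ is a nonnegative supermartingale, and $U_0\le H$.

**Lemma C.1.** *Let $i\le n-2S$ and $\Delta:=\mathbb E[U_i-U_{i+2S}\mid\mathcal F_i]$. Then*

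$$\mathcal L(q_i)\le13g_i+(6g_i+3/s)(2\Delta+6sg_i+1)+e^{-s}(U_i+2).$$

*Proof.* We condition on $\mathcal F_i$ throughout. Regard $\ell=\ln(p^\star/q_i)$ as a function of a context and a token. Put $\xi=\ell\,\mathbb 1(\ell>2)$ and $a=\Pi(\ell>2)$. Lemma A.1 and convexity give

$$a\le6g_i,\qquad\mathcal L(q_i)\le13g_i+\mathbb E_\Pi\xi.\tag{6}$$

Let $\mathcal J=\{i+S+r,\,i+S+2r,\,\dots,\,i+S+sr\}$ and $\xi^*=\max_{j\in\mathcal J}\xi(W_j)$. By (2), the law of each $W_j$ with $j\in\mathcal J$ is within $e^{-s}$ of $\Pi$.

*Large losses appear in the sample.* For $u\ge0$, let $M_u$ count the $j\in\mathcal J$ with $\xi(W_j)>u$. Given the data up to the first such index, the expected number of later ones is at most $sa+\sum_{t\ge1}\phi_{tr}\le sa+2$. Therefore

$$s\big(\Pi(\xi>u)-e^{-s}\big)\le\mathbb EM_u\le(sa+3)\,\mathbb P(\xi^*>u).$$

Integrating over $0\le u\le U_i+2$ and using (5),

$$\mathbb E_\Pi\xi\le(a+3/s)\,\mathbb E\xi^*+e^{-s}(U_i+2).\tag{7}$$

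*A large loss lowers the potential.* For $i<j\le i+2S$, set

$$I_j=\mathbb 1\big(j\in\mathcal J,\ \ell(W_j)>2\big),\qquad a_j=\mathbb E[I_j\mid\mathcal F_{j-1},Z_j].$$

Products and sums below run over this range of $j$. We claim that

$$\left(\frac{V_{i+2S}}{V_i}\right)^2=\Big(\mathbb E_{\theta\sim\rho_i}\prod_j\sqrt{L_j(\theta)}\Big)^2\le e^{-\xi^*}Q,\qquad Q:=\mathbb E_{\theta\sim\rho_i}\prod_j\big(L_j(\theta)+I_j\big).\tag{8}$$

If $\xi^*=0$, this is Jensen's inequality. Otherwise let $j^*$ attain the maximum. Cauchy–Schwarz bounds the middle term by $\mathbb E_{\rho_i}[L_{j^*}]\cdot\mathbb E_{\rho_i}\prod_{j\ne j^*}L_j$. The first factor equals $e^{-\xi^*}$. The second is at most $Q$, because $I_{j^*}=1$.

The $a_j$ do not depend on $\theta$, and $\mathbb E[L_j+I_j\mid\mathcal F_{j-1},Z_j]=1+a_j\le e^{a_j}$. Hence $\mathbb E[Qe^{-\sum_ja_j}]\le1$. By Jensen's inequality,

$$\mathbb E\ln Q\le\mathbb E\sum_ja_j\le s(a+e^{-s})\le sa+1.$$

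Taking logarithms and expectations in (8) gives $\mathbb E\xi^*\le2\Delta+sa+1$. Combine this with (6) and (7). □

Fix $x\ge1$ and let $R=H+x$. We bound the three random quantities in Lemma C.1.

**The potential.** By Ville's inequality for $V_i$, we have $\max_iU_i\le R$ except with probability $|\mathcal N|e^{1-R}\le e^{-x}$.

**The Hellinger error.** Recall that $i_0=2SH$, so $i_0/r\ge2sH$. Apply Ville's inequality to $\Lambda_i^{1/4}$ from time $i_0$ on, together with Lemma A.3. Except with probability $2|\mathcal N|e^{-R}\le e^{-x}$,

$$\Lambda_i(\theta)^{1/4}\le\exp\big(R-sH\bar h_\theta/100\big)\qquad\text{for all }i\ge i_0,\ \theta\in\mathcal N.$$

Since $\rho_i\le e\sqrt{\Lambda_i}$, this implies $sH\bar h_\theta/50\le1+2R+\ln(1/\rho_i(\theta))$. Average over $\rho_i$, whose entropy is at most $H-1$. We obtain $g_i\le150R/(sH)$ for all $i\ge i_0$.

**The expected decreases.** For $0\le l<H$, let $\Delta_l=\mathbb E[U_{i_l}-U_{i_{l+1}}\mid\mathcal F_{i_l}]\ge0$. These are defined because $i_H=4SH\le n$. Let $\Delta_l'=\Delta_l\,\mathbb 1(\max_{i\le i_l}U_i\le R)$. Telescoping and $U\ge0$ give

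$$\mathbb E\Big[\sum_{l'\ge l}\Delta'_{l'}\,\Big|\,\mathcal F_{i_l}\Big]\le R .$$

We now use the energy inequality argument (Garsia, 1973). For $A=\sum_l\Delta_l'$ and each integer $p\ge1$, successive conditioning yields

$$\mathbb EA^p\le p!\sum_{l_1\le\dots\le l_p}\mathbb E\big[\Delta'_{l_1}\cdots\Delta'_{l_p}\big]\le p!\,R^p.$$

Thus $\mathbb Ee^{A/(2R)}\le2$, and $A\le2Rx$ except with probability $2e^{-x}$.

**Conclusion.** With probability at least $1-4e^{-x}$, all three bounds hold, and then $\Delta'_l=\Delta_l$ for all $l$. Convexity of $\mathcal L$, Lemma C.1 and (4) give

$$\mathcal L(\hat q)\le\frac1H\sum_{l=0}^{H-1}\mathcal L(q_{i_l})\lesssim\frac{(R/H)^2\,x}{s}\lesssim\Big(1+\frac xH\Big)^2x\,\frac{rH}n.$$

Taking $x=\ln(4/\delta)$ proves the deviation bound. Integrating the tail proves the bound in expectation. □

## D PROOF OF Theorem 4.3

Nothing in this appendix requires positive transition probabilities.

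**Lemma D.1.** *Let $\|\cdot\|$ be a seminorm on signed measures on $\mathcal D^k$ such that $\|\mu P\|\le\|\mu\|$ for all $\mu$. If $\|\delta_{\vec x}-\delta_{\vec y}\|\le\epsilon$ on $\mathcal X$, then $\|\delta_{\vec x}-\delta_{\vec y}\|\le2k\epsilon$ for all pairs of contexts.*

*Proof.* Write $z\circ a$ for the context obtained by appending the token $a$ to $z$ and dropping the oldest token. We have $\delta_zP=\sum_bp^\star(b\mid z)\,\delta_{z\circ b}$ and $(z\circ b,z\circ a)\in\mathcal X$. Hence $\|\delta_zP-\delta_{z\circ a}\|\le\epsilon$ for all $z$ and $a$.

Fix a context $z_0$. For $\vec x=(x_1,\dots,x_k)$, put $z_i=z_{i-1}\circ x_i$, so that $z_k=\vec x$. Then

$$\delta_{z_0}P^k-\delta_{\vec x}=\sum_{i=1}^k\big(\delta_{z_{i-1}}P-\delta_{z_i}\big)P^{k-i}.$$

Every $\delta_{\vec x}$ is therefore within $k\epsilon$ of the same measure $\delta_{z_0}P^k$. □

The seminorm $\|\mu P^t\|_{\rm TV}$ gives $\bar d(t)\le2k\tilde d(t)$.

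For the second inequality, use $\|\mu\|=\sum_{t=0}^T\|\mu P^t\|_{\rm TV}$. In the coupling of Definition 3.4, each differing token belongs to at most $k$ contexts. Hence the hypothesis of the lemma holds with $\epsilon=k\eta(T)$. The terms $\|\mu P^t\|_{\rm TV}$ are nonincreasing in $t$, so $(t+1)\bar d(t)\le2k^2\eta(T)$ for $t\le T$.

It remains to bound $r=\min\{T,\tau_{\rm mix}\}$.

- Let $t=\lfloor2ek^2\eta(T)\rfloor$. Either $T<t$ or $\bar d(t)\le e^{-1}$. In both cases $r\le2ek^2\eta(T)$.
- If $T\ge2ek$, the first inequality gives $\tau_{\rm mix}\le\tilde\tau_{\rm mix}(1/T)$.
- If $T<2ek$, then $T<2e\,\tilde\tau_{\rm mix}(1/T)$. Indeed $\tilde d(k-1)=1$, since the differing token is still in the context after $k-1$ steps.

Hence $r\le2e\kappa$. □

## E PROOF OF Theorem 4.4

Let $\Theta=\{0,1\}^J$ and $\epsilon=e^{-B}$. We draw the true parameter $\theta$ uniformly and bound the average risk. Both constructions hide each coordinate of $\theta$ in a rarely visited set of contexts. This familiar device also underlies Example 4.3 of Yüksel and Flammarion (2025a) and the lower bound of Chen et al. (2025). The main work is to make it compatible with a small coupling constant.

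All transition probabilities of our models will be at least $e^{-2B}$. The logits $f_\theta=B+\ln p_\theta$ then satisfy Assumption 3.2.

### E.1 Reduction to guessing a bit

Suppose that the coordinates of a token include a flag $\chi\in\{0,1\}$ and a bit $y$. Consider a stationary test context and the token that follows it. A *guess* $\hat y$ is a randomized function of the training set, the test context, and all coordinates of the next token except $y$.

**Lemma E.1.** *Let $b_\theta$ be a bit-valued function of the context and of the coordinates of the next token other than $y$. Suppose that $p_\theta(\chi=1,\,y\ne b_\theta\mid\vec x)\le\epsilon$ for all $\theta$ and $\vec x$. Suppose also that every guess satisfies $\mathbb P(\chi=1,\,\hat y\ne y)\ge a$, where $a\ge8\sqrt\epsilon$. Then every estimator has $\mathbb E\mathcal L(\tilde q)\ge a/2$, and every proper estimator has $\mathbb E\mathcal L(\tilde\theta)\ge aB/2$.*

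*Proof.* We may assume that $\tilde q$ is positive, since its loss is otherwise infinite. Draw $\hat y$ from the conditional law of the bit under $\tilde q$, given the other coordinates. By the chain rule, $\mathbb E\mathcal L(\tilde q)$ is at least the divergence between the true joint law of all variables and the law with $y$ replaced by $\hat y$.

Consider the event that $\chi=1$ and the bit differs from $b_\theta$. It has probability at most $\epsilon$ under the first law and at least $a-\epsilon$ under the second. Since $\mathcal D_{\rm KL}\ge2h$ and $\epsilon\le a/64$, data processing gives

$$\mathbb E\mathcal L(\tilde q)\ge(\sqrt{a-\epsilon}-\sqrt\epsilon)^2\ge a/2.$$

For a proper estimator, $b_{\tilde\theta}$ is a guess. The event $\{\chi=1,\,y\ne b_{\tilde\theta}\}$ therefore has some probability $a'\ge a$. Its probability is at most $\epsilon$ if the next token is drawn from $p_{\tilde\theta}$ instead. Data processing gives $\mathbb E\mathcal L(\tilde\theta)\ge a'\ln(a'/\epsilon)-a'\ge aB/2$. □

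### E.2 Storing a position in the context

Consider setting (a). Let $m=\lfloor k/5\rfloor\ge12$, so that $4m+1\le k\le6m$.

Let $\mathcal V$ be the tree with root $o$ and $J$ branches, where branch $j$ is the path $(j,1),\dots,(j,m)$. We identify $(j,0)$ with $o$. Write $|w|$ for the depth of $w$, and $w\preceq w'$ if $w$ lies on the path from $o$ to $w'$.

**Moves.** A *move* is one of the following maps from $\mathcal V$ to itself.

- The identity.
- An *entry map* $\iota_j$, which sends $o$ to $(j,1)$ and fixes all other nodes.
- A *walk map*, indexed by $\varsigma\in\{0,1\}$ and $\mathbf a\in\{0,1\}^{\lceil\log_2(m+1)\rceil}$. It sends each node of depth $v\ge1$ with $v\equiv\varsigma\pmod2$ to depth $\min\{m,\,v+(-1)^{\langle\mathbf a,\operatorname{bin}(v)\rangle}\}$ on the same branch, and fixes all other nodes. Here $\operatorname{bin}(v)$ is the binary expansion of $v$.

There are at most $4m$ walk maps. They preserve $\preceq$, because adjacent nodes never both move. For uniform $\mathbf a$, the signs at distinct positive depths are fair and pairwise independent.

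**Votes.** Consider an arbitrary sequence of symbols $(c_t,\varphi_t)$, where $c_t\in\mathcal V\cup\{*\}$ and $\varphi_t$ is a move. Call $t$ a *checkpoint* if $c_t\ne*$. The *claim* at time $t$ is

$$u_t:=\varphi_t\circ\cdots\circ\varphi_{t'}(c_{t'}),$$

where $t'$ is the last checkpoint in $(t-m,t]$. If there is none, set $u_t=o$.

Let $\lambda=1-1/m$. The *votes* at time $t$ are the nodes $\varphi_t\circ\cdots\circ\varphi_{t-i+1}(u_{t-i})$ for $0\le i<3m$, with weights $\lambda^i$. Thus one update moves the old votes by $\varphi_t$, discounts them by $\lambda$, drops the oldest, and adds $u_t$ with weight one. Since $\lambda^{3m}\le1/8$, the total weight lies in $[7m/8,m)$.

Let $G_t(w)$ be the weight of the votes $u$ with $u\succeq w$. A node $w\ne o$ is *accepted* if

$$G_t(w)\ge\vartheta(w):=\frac m2+\frac{|w|}8 .$$

These thresholds lie in $(m/2,5m/8]$. Two different branches cannot both contain accepted nodes, and the non-root ancestors of an accepted node are accepted. Define the *position* $F_t$ as the deepest accepted node, or $o$ if there is none. It is a function of the last $4m$ symbols. This rule adapts the generalized medians of Moulin (1980).

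**Lemma E.2.** *For every sequence of symbols:*

*(i) If $\varphi_t$ is not an entry map and $u_t=\varphi_t(F_{t-1})$, then $F_t=u_t$.*

*(ii) If all votes at time $t$ equal $w$, then $F_t=w$.*

*(iii) The tree distance between $F_t$ and $F_{t-1}$ is at most $17$.*

*Proof.* (i) Write $F=F_{t-1}$ and $w=\varphi_t(F)$. If $w\ne o$, then $F\ne o$, and monotonicity of $\varphi_t$ gives

$$G_t(w)\ge\lambda G_{t-1}(F)+1-\lambda^{3m}\ge\vartheta(F)-\tfrac58+\tfrac78>\vartheta(w).$$

So $w$ is accepted.

Now let $w'$ be a child of $w$. The new vote does not count toward $G_t(w')$. If no node $u$ has $\varphi_t(u)\succeq w'$, then $G_t(w')=0$. Otherwise, these nodes form a set $\{u\succeq w''\}$ with $w''\ne o$ and $|w''|\le|w'|+1$. The node $w''$ was not accepted at time $t-1$, since $w''\preceq F$ would imply $w'\preceq w$. Hence

$$G_t(w')\le\lambda G_{t-1}(w'')<\lambda\vartheta(w'')\le\vartheta(w'')-\tfrac12<\vartheta(w').$$

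No child of $w$ is accepted, so $F_t=w$.

(ii) The total weight exceeds every threshold.

(iii) Let $\varphi'$ be the identity if $\varphi_t$ is an entry map, and $\varphi'=\varphi_t$ otherwise. Compare the actual update with the update that uses $\varphi'$ and adds the vote $\varphi'(F_{t-1})$. By the proof of (i), the latter has position $\varphi'(F_{t-1})$, within distance one of $F_{t-1}$.

At nodes of depth at least two, the values of $G_t$ under the two updates differ by at most one. So if one update accepts $(j,v)$ with $v\ge9$, the other accepts $(j,v-8)$. The two positions therefore either both have depth at most $8$, or lie on one branch within distance $8$. Their distance is at most $16$. □

### E.3 The chain and its coupling constant

Set

$$\beta=\frac{3000}\eta\le\frac12,\qquad t_0=\Big\lceil\frac{m^2}{4\beta}\Big\rceil,\qquad\alpha=\frac{\min\{T,t_0\}}{24n},\qquad\gamma=\frac{J\alpha\beta}{4m}.$$

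Then $k\le t_0\le k^2\eta$ and $t_0\gtrsim k^2\eta$. As $n\ge KJ$, we have $J\alpha\le1/24$ and $\gamma\le\beta/(96m)$.

A token is a tuple $(c,\varphi,\chi,y)$, so $d\le4(Jm+2)(4m+J+1)\le J^2k^2$. The *ideal chain* $p^0$ generates token $t$ by the following rules, using independent randomness.

1. With probability $\beta$, the move $\varphi_t$ is a walk map with uniform index. With probability $\gamma$, the chain makes an *entry attempt*: it draws $j$ uniformly and sets $\varphi_t=\iota_j$ if all votes at time $t-1$ equal $o$. In all other cases, $\varphi_t$ is the identity.
2. It sets $c_t=F_{t-1}$ if $u_{t-1}\ne F_{t-1}$, if the last $m-1$ tokens contain no checkpoint, or if a coin of bias $1/m$ succeeds. Otherwise $c_t=*$.
3. The flag $\chi_t$ is a fair bit. If $\chi_t=1$, then $y_t=y_{t-1}\oplus\cdots\oplus y_{t-k}$. Otherwise $y_t$ is a fair bit.

This chain has order $k$. Start it from any context, ending at time $0$. Rule 2 ensures $u_t=\varphi_t(F_{t-1})$, so parts (i) and (ii) of Lemma E.2 give

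$$F_t=u_t=\varphi_t(F_{t-1})\qquad\text{for all }t\ge1.\tag{9}$$

From time $3m$ on, all votes equal $F_t$, and the position is a Markov chain. It moves from $o$ to each $(j,1)$ with probability $\gamma/J$, and from any other node to each neighbor with probability $\beta/4$.

**Lemma E.3.** *For every horizon, the ideal chain has coupling constant at most $\eta-1$.*

*Proof.* Start two copies from a pair in $\mathcal X$, and give them the same randomness in rules 1 and 2.

*Positions.* Let $D_t\le2m$ be the distance between the two positions. The copies share $F_{-1}$, so $D_0\le34$ by Lemma E.2(iii). An entry attempt increases $D$ by at most one.

Consider a random walk map when $D>0$. Let the two depths be $v\le v'$, with increments $\zeta,\zeta'$. An increment has mean zero at depths below $m$, even given $\varsigma$, and negative mean at depth $m$. Also $\mathbb E\zeta'^2\ge1/4$. If the positions are comparable under $\preceq$, then $v<v'$ and $D$ changes by $\zeta'-\zeta$. Otherwise it changes by $\zeta'+\zeta$. Pairwise independence gives $\mathbb E\zeta\zeta'=0$ when $v<v'$, and $\zeta=\zeta'$ when $v=v'$. In every case, the change in $D$ has nonpositive mean and second moment at least $1/4$.

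It follows that $\mathbb ED_{3m}\le34+3m\gamma\le35$. While $D>0$, the nonnegative quantity $D(4m-D)$ has drift at most $-\beta/4+4m\gamma\le-\beta/5$. Let $\sigma_1$ be the first time $t\ge3m$ with $D_t=0$. Optional stopping gives $\mathbb E\sigma_1\le3m+700m/\beta$. After $\sigma_1$, the positions and moves agree.

*Checkpoints.* Let $\sigma_2$ be the first success of the coin in rule 2, so $\mathbb E\sigma_2=m$. By (9), the first condition of that rule can hold only at time $1$. Hence the checkpoint times agree after $\sigma_2$. The symbols $(c_t,\varphi_t)$ agree after $\sigma=\max\{\sigma_1,\sigma_2\}$, and $\mathbb E\sigma\le702m/\beta$.

Up to time $\sigma$, they can differ only at time $1$, at an entry attempt, at a success of the coin, or when the second condition of rule 2 holds in one copy. The last case occurs at most $1+\sigma/m$ times per copy. By Wald's identity, the expected number of such times is at most

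$$3+(3/m+\gamma)\,\mathbb E\sigma\le3+2808/\beta.$$

*Bits.* Let $\bar y_{-k}=0$ and $\bar y_t=y_{1-k}\oplus\cdots\oplus y_t$. Rule 3 says that $\bar y_t=\bar y_{t-k-1}$ if $\chi_t=1$, and that $\bar y_t$ is a fresh fair bit otherwise. Give both copies the same flags and the same fresh values of $\bar y_t$. Then $\bar y$ can differ only at times $0,k+1,2(k+1),\dots$, and only before the first positive such time with flag zero. This is at most two times in expectation. Each affects at most two of the bits $y_t=\bar y_t\oplus\bar y_{t-1}$.

Including the initial token, the total is at most $8+2808/\beta\le\eta-1$. □

**The class.** Let $p=(1-\epsilon)p^0+\epsilon\operatorname{Unif}(\mathcal D)$. Its probabilities are at least $\epsilon/d\ge e^{-2B}$. Let two copies take their uniform steps at the same times. Such a step occurs within $T$ steps with probability at most $\epsilon T$, so $p$ has $\eta(T)\le\eta-1+\epsilon T^2\le\eta$.

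Call a token a *$j$-mark* if $c=(j,v)$ with $v>m/2$. Let $\psi_\theta$ be the involution of $\mathcal D$ that replaces $y$ by $y\oplus\chi\theta_j$ on $j$-marks and fixes the tokens that are not marks. Define

$$p_\theta(x\mid\vec x):=p(\psi_\theta x\mid\psi_\theta\vec x),$$

where $\psi_\theta$ acts on contexts token by token. Relabeling tokens preserves the coupling constant, so every $p_\theta$ has $\eta(T)\le\eta$.

Let $n_j$ count the $j$-marks with flag one among the context and the next token. The first hypothesis of Lemma E.1 holds with

$$b_\theta=y_{t-1}\oplus\cdots\oplus y_{t-k}\oplus\Big(\sum_j\theta_jn_j\bmod2\Big).$$

### E.4 Proof in setting (a)

We first bound the guessing error for the stationary ideal chain, relabeled by $\psi_\theta$. By Lemma E.3 and Theorem 4.3, the ideal chain has mixing time $\tau^0\le2ek^2\eta$. In particular, its invariant law $\pi^0$ is unique.

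Under this law, the symbols $(c,\varphi)$ are independent of the flags and bits. Any $k$ consecutive bits are uniform and independent of the flags, because both cases of rule 3 preserve the uniform law. By detailed balance, each non-root position has probability $\alpha/(m(1+J\alpha))$. Each branch thus has mass in $[0.96\alpha,\alpha]$.

If the position starts at depth $v$, then for $0<z\le v$,

$$\mathbb P(\text{the depth falls by at least }z\text{ within }t\text{ steps})\le\frac{\beta t}{2z^2}.\tag{10}$$

This follows by optional stopping, since $(v-|F_t|)_+^2$ has drift at most $\beta/2$ until the root is reached.

**Marks are rare in training.** A trajectory, including its initial context, contains a $j$-mark only if the position is on branch $j$ at depth above $m/2$ at one of $T+k$ times. From the first such time, (10) shows that it spends $t_0$ consecutive times on the branch with probability at least $1/2$. The expected time on the branch during $T+k+t_0\le T+2t_0$ steps is at most $\alpha(T+2t_0)$. Hence

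$$\mathbb P(\text{the training set contains a }j\text{-mark})\le\frac{2N\alpha(T+2t_0)}{t_0}\le\frac{6\alpha n}{\min\{T,t_0\}}=\frac14.$$

**Marks affect the test token.** Let the test context occupy times $1,\dots,k$. With probability at least $0.24\alpha$, the position $F_0$ is on branch $j$ at depth at least $3m/4$. The first checkpoint of the context occurs by time $m$. By (10), it is then a $j$-mark with probability at least $1-8\beta/m\ge2/3$.

Let $A_j$ be the event that this first checkpoint is a $j$-mark, the next token has flag one, $n_j$ is odd, and the training set contains no $j$-mark. The events $A_j$ are disjoint. The flags are independent fair bits, so

$$\mathbb P(A_j)\ge0.24\alpha\cdot\tfrac23\cdot\tfrac14\cdot\tfrac34=0.03\alpha.$$

Condition on all coordinates $(c,\varphi,\chi)$, which determine $A_j$, and on the coordinates of $\theta$ other than $\theta_j$. On $A_j$, the training bits do not depend on $\theta_j$. The $k$ bits of the test context are uniform for either value of $\theta_j$. The next bit equals a known bit plus $\theta_j$ modulo two. Every guess is therefore wrong with conditional probability $1/2$, and

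$$\mathbb P(\chi=1,\,\hat y\ne y)\ge0.015J\alpha.$$

**Passing to the actual chain.** Let $\pi$ be the invariant law of $p$. Running both chains for $\tau^0$ steps gives

$$\|\pi-\pi^0\|_{\rm TV}\le\epsilon\tau^0+e^{-1}\|\pi-\pi^0\|_{\rm TV},$$

so $\|\pi-\pi^0\|_{\rm TV}\le2\epsilon\tau^0$. The experiment involves $N+1$ stationary contexts and $n+1$ transitions. Its ideal and actual laws therefore differ in total variation by at most

$$\epsilon\big(2(N+1)\tau^0+n+1\big)\le24\epsilon k^2\eta n\le0.005J\alpha,$$

where we used $\epsilon\le(k\eta n)^{-4}$ and $\alpha\ge1/(24n)$. The same two bounds give $J\alpha/100\ge8\sqrt\epsilon$. Lemma E.1 applies with $a=J\alpha/100\gtrsim KJ/n$. □

### E.5 Proof in setting (b)

Let $m=\min\{\lfloor\tau/2\rfloor,T\}\ge K/3$ and $\gamma=J/(8n)$, so that $\gamma m\le1/8$. A *label* is either idle or a pair $(j,v)$, with topic $j\in\{1,\dots,J\}$ and timer $v\in\{1,\dots,m\}$. A pair with timer zero denotes the idle label. A token consists of a label and two bits $u,y$. Its flag is always one. Token $t$ is generated as follows.

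1. With probability $\gamma$, the label is redrawn uniformly from $\{1,\dots,J\}\times\{0,\dots,m\}$. Otherwise the timer decreases by one, and an idle label stays idle.
2. The bit $u_t$ is fair.
3. Let $b_\theta=u_{t-k}\oplus\theta_j$ if the new label has topic $j$, and $b_\theta=u_{t-k}$ if it is idle. The bit $y_t$ equals $b_\theta$ with probability $1-\epsilon$.

All transition probabilities are at least $\epsilon/(32n^2)\ge e^{-2B}$. Two copies driven by the same randomness produce the same tokens from time $\max\{m,k+1\}$ on. Their contexts agree by time $\max\{m+k-1,2k\}\le\tau$, so $\bar d(\tau)=0$.

Decomposing on the last redraw, the stationary probability of topic $j$ is

$$\alpha=\frac\gamma J\sum_{i=0}^{m-1}(1-\gamma)^i\,\frac{m-i}{m+1}\in\left[\frac{7m}{128n},\ \frac m{16n}\right].$$

Topic $j$ appears among the $n$ generated training tokens with probability at most $N\alpha+n\gamma/J\le1/4$.

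Suppose that it does not appear and that the next test token has topic $j$. The bits $y$ in the initial contexts and in the test context are masked by unobserved fair bits $u$. Everything available to a guess is thus independent of $\theta_j$, and the guess fails with probability $1/2$. Summing over $j$,

$$\mathbb P(\hat y\ne y)\ge\frac38J\alpha\ge\frac{Jm}{50n}\ge8\sqrt\epsilon .$$

Lemma E.1, with $a=Jm/(50n)\gtrsim KJ/n$, completes the proof. □
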